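# State-weighted copula inference with structural breaks: testing dependence predictability after slow marginal filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayer, Oka and Wied (2026) derive the null limit of a break-robust score test for dependence predictability. They require two series, root-$n$ parametric margins, and a geometrically mixing state with more than ten moments. We show that a stationary ergodic state with two moments suffices for their statistic, and that two moments are needed. We then recompute the ranks with the state as a weight. The resulting test works in any fixed dimension and on the whole unit cube. If the sample second moments of the state have nonrandom limits, its limit is free of the first step and an IID bootstrap is valid. For copulas satisfying a standard second-derivative bound, the margins may be filtered by any recursive method with state-weighted root mean square Hellinger error $\delta_n=o(n^{-1/4})$. This rate is sharp when only the accuracy of the filter is known: in a Gaussian Markov submodel, the detection boundary over all tests is $n^{-1/2}+\delta_n^2$.

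## 1 Introduction

Whether today's market conditions forecast tomorrow's comovement of asset returns is a basic question in the measurement of systemic risk. To answer it, one must first remove the predictable variation in each individual return, and this is never done exactly.

Suppose, for example, that the state is an indicator of a market decline on the previous day. If the fitted volatilities are too low after declines, then large joint losses of the standardized returns are more frequent on those days. This can be mistaken for a change in the copula.

Mayer, Oka and Wied (2026), henceforth MOW, test for such predictability with a sequential local Gaussian score. Their main result, Proposition 2, gives its null limit on compact subsets of $(0,1)^2$. The margins follow a location-scale model with a root-$n$ estimable parameter of dimension $d$. The state is stationary and geometrically strongly mixing, with more than $2(d+4)$ moments. The limit depends on the first-step estimator, so they propose a block bootstrap that refits the margins. They prove no result on this bootstrap or on power, and they list higher dimensions and nonparametric margins as open problems.

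This paper makes three contributions.

1. For the statistic of MOW, we replace mixing by ergodicity and reduce the moment order to two, which is best possible (Proposition 2).
2. We introduce a score based on *state-weighted ranks*. Our main result, Proposition 1, expands it uniformly on $[0,1]^J\times[0,1]$, under the null and under alternatives, without stationarity. For smooth copulas, a recursive filtering error $\delta_n$ contributes only $O_p(\sqrt n\delta_n^2)$. With ordinary ranks its contribution can be of order $\sqrt n\delta_n$. When the sample moments of the state stabilize and $\delta_n=o(n^{-1/4})$, Proposition 3 gives local power and validates a bootstrap that needs no block length and no refitting.
3. When only the accuracy of the filter is known, no test improves on the resulting detection rate (Proposition 4). For a bounded scalar nonrandom state, the one-sided pointwise test also attains the local maximin power bound (Proposition 5).

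For the empirical copula process without state marks, the absence of a first-step effect is well known; see Chen and Fan (2006), Rémillard (2017), Portier and Segers (2018) and Neumeyer et al. (2019). The closest general result is due to Neumeyer and Omelka (2023). They allow slower filters under an equicontinuity hypothesis and a uniform error bound of order $o(n^{-1/4})$ or smaller. Nasri et al. (2022) and Huang and Song (2026) use the same invariance to test for changes over time. Gijbels et al. (2017, 2021) test for covariate effects within parametric copula families. These results do not cover a sequential process marked by a predetermined state, for which MOW show that the invariance fails.

Our way of restoring it draws on the kernel-weighted ranks of Gijbels et al. (2011) and the subsample ranks of Bücher et al. (2014) and Derumigny and Fermanian (2017). The tightness proof adapts the chaining of Ossiander (1987), whose martingale versions are due to Koul and Ossiander (1994) and Nishiyama (2000). The lower bound is in the spirit of Shah and Peters (2020) and Balakrishnan et al. (2023).

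Section 2 sets up the problem and Section 3 defines the tests. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $m=\lfloor ns\rfloor$, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the supremum norm of a function. The vector $u^{(j)}$ has $j$th entry $u_j$ and all other entries one. Vector inequalities are componentwise. Unrestricted sums over $t$ run from $1$ to $n$.

## 2 Model and testing problem

Let $Y_t\in\mathbb R^J$ be adapted to a filtration $(\mathcal F_t)$, with continuous conditional margins $H_{j,t}$ given $\mathcal F_{t-1}$. Put $U_{j,t}=H_{j,t}(Y_{j,t})$. The conditional cdf $C_t$ of $U_t$ is the conditional copula.

The state $Z_t\in\mathbb R^k$ is predictable, that is, $\mathcal F_{t-1}$-measurable. Write $X_t=(1,Z_t^\top)^\top$ and $\mathbb P_{t-1}=\mathbb P(\cdot\mid\mathcal F_{t-1})$. A *weight* is a predictable scalar sequence with $|w_t|\le|X_t|$. All these processes may depend on $n$.

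The null hypothesis is
$$H_0:\quad C_t=C\ \text{ for all }t,\ \text{ for some fixed copula }C.$$
MOW formulate their null on a subset of the unit square, but their proofs use it in this form.

The $U_t$ are unobserved. We observe residuals $e_t\in\mathbb R^J$ from a marginal filter, for instance standardized returns or estimated probability integral transforms.

## 3 Test statistic and bootstrap

For a weight $w\ge0$, put $W_m=\sum_{t\le m}w_t$ and define the sequential weighted ranks
$$\hat U^w_{j,t,s}=\frac1{W_m}\sum_{r\le m}w_r\mathbf 1\{e_{j,r}\le e_{j,t}\},\qquad t\le m,$$
with $0/0=0$. The weight $w=1$ gives ordinary ranks and the empirical copula $\hat C_n(u)=n^{-1}\sum_t\mathbf 1\{\hat U^1_{t,1}\le u\}$.

We first recall the score of MOW, for $J=2$. Let $c=\Phi_2(\Phi^{-1}(u_1),\Phi^{-1}(u_2);\tanh\alpha)$ and $\tau=\partial c/\partial\alpha$. The quadrant probabilities are $(p_1,\dots,p_4)=(c,\,u_1-c,\,u_2-c,\,1-u_1-u_2+c)$. Set
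$$\kappa=\sum_{l=1}^4\frac1{p_l},\qquad \pi_j=\frac1\kappa\Big(\frac1{p_{j+1}}+\frac1{p_4}\Big),\qquad \psi_u(y)=\mathbf 1\{y\le u\}-c-\sum_{j=1}^2\pi_j(\mathbf 1\{y_j\le u_j\}-u_j).$$
Symbols without hats are evaluated at the $\alpha_0(u)$ that solves $c=C(u)$. Hats denote evaluation at $\hat\alpha(u)$, which maximizes the multinomial likelihood of the quadrant counts of the $\hat U^1_{t,1}$ over a compact set $\mathcal A$. After collecting terms, their score is
$$\mathbb S_n(u,s)=\hat\tau\hat\kappa\,n^{-1/2}\sum_{t\le m}Z_t\hat\psi_u(\hat U^1_{t,s}).$$

For any $J\ge2$, the *state-weighted score* $\mathbb D_n$ has components
$$\mathbb D_{n,i}=\mathbb K_n^{Z_i^+}-\mathbb K_n^{Z_i^-},\qquad \mathbb K_n^w(u,s)=n^{-1/2}\sum_{t\le m}w_t\big(\mathbf 1\{\hat U^w_{t,s}\le u\}-\hat C_n(u)\big),$$
where $Z_i^\pm$ are the positive and negative parts of the $i$th state. For a down-market indicator, this amounts to ranking the days that follow a decline among themselves.

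Following Sowell (1996), Rossi (2005) and MOW, we add a CUSUM and an LM detector:
$$T(f)=\omega\Big(\sup_s|f(\cdot,s)-sf(\cdot,1)|_\infty+|f(\cdot,1)|_\infty\Big),\qquad T_n=T(\mathbb D_n).$$
Here $\omega(\Delta)$ is either $\sup_{\mathcal U}\Delta$ or $\log\int e^{\Delta/2}d\nu$, where $\nu$ is a probability measure with support $\mathcal U\subset[0,1]^J$.

The bootstrap holds the state fixed, as in Hansen (2000).

1. Compute the vectors $\mathsf R_t$ of componentwise ranks of the $e_t$, breaking ties by time order.
2. Draw independent $I_t$, uniform on $\{1,\dots,n\}$, and $V_t$, uniform on $[0,1]^J$. Set $U_t^*=(\mathsf R_{I_t}-V_t)/n$.
3. Compute $\mathbb D_n^*$ from $(U_t^*,Z_t)_{t\le n}$ in place of $(e_t,Z_t)_{t\le n}$.

The $p$-value is $\mathsf p_n=\mathbb P\{T(\mathbb D_n^*)\ge T_n\mid\mathcal F_n\}$.

## 4 Asymptotic properties

### 4.1 Further assumptions

**Assumption 1.**

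(1) $n^{-1}\sum_t|X_t|^2\mathbf 1\{|X_t|>L_n\}=o_p(1)$ whenever $L_n\to\infty$.

(2) For each $s$, $n^{-1}\sum_{t\le m}X_tX_t^\top\to_p\Sigma(s)$, a nonrandom matrix.

Both parts hold for every stationary ergodic state with finite variance, including long-memory states. They also allow breaks in the distribution of the state.

**Assumption 2.** $C_t=C+b_nD_t$ for a fixed copula $C$ and constants $b_n\in[0,1]$, where:

(1) $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{0<u_j<1\}$. We set $\dot C_j=0$ elsewhere.

(2) $\max_t\|D_t\|/|X_t|=O_p(1)$, and $\max_t\sup_{|u-v|\le\eta_n}|D_t(u)-D_t(v)|/|X_t|=o_p(1)$ whenever $\eta_n\to0$.

Part (1) is the condition of Segers (2012), which MOW also use. The null is the case $b_n=0$, $D_t=0$. For $b_n=1$, part (2) is automatic because copulas are Lipschitz.

**Assumption 3.** One of the following holds, for fixed continuous cdfs $F_1,\dots,F_J$ that need not be known.

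**(P)** *Parametric full-sample filter.* We have $Y_{j,t}=\mu_{j,t}(\lambda_0)+\sigma_{j,t}(\lambda_0)\varepsilon_{j,t}$ with predictable $\mu_{j,t}(\lambda)$ and $\sigma_{j,t}(\lambda)>0$. Each $\varepsilon_{j,t}\sim F_j$ is independent of $\mathcal F_{t-1}$. The cdf $F_j$ has a continuous density $f_j$ with $(1+|x|)f_j(x)\to0$ as $|x|\to\infty$. The $e_{j,t}$ are the standardized residuals at an estimator $\hat\lambda$ with $\Lambda_n=\sqrt n(\hat\lambda-\lambda_0)=O_p(1)$. Put
$$a_{j,t}(\lambda)=\big(\mu_{j,t}(\lambda)-\mu_{j,t}(\lambda_0),\ \sigma_{j,t}(\lambda)-\sigma_{j,t}(\lambda_0)\big)^\top/\sigma_{j,t}(\lambda_0).$$
There are predictable $2\times d$ matrices $\dot a_{j,t}$, collected in $\dot a_t$, and for each $K$ predictable $q_t$, such that
$$\max_j\sup_{|l|\le K}|a_{j,t}(\lambda_0+l/\sqrt n)-\dot a_{j,t}l/\sqrt n|\le q_t,\qquad \max_t(n^{-1/2}|\dot a_t|+q_t)=o_p(1),$$
$$n^{-1}\sum_t|X_t||\dot a_t|=O_p(1),\qquad n^{-1/2}\sum_t|X_t|q_t=o_p(1).$$
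In this case set $\delta_n=0$ and $G_{j,t}(x)=F_j\big(x+(1,x)a_{j,t}(\hat\lambda)\big)$.

**(R)** *Recursive filter.* Each $e_{j,t}$ is a strictly increasing, $\mathcal F_{t-1}$-measurable transformation of $Y_{j,t}$, with conditional cdf $G_{j,t}$. For some $\delta_n\to0$,
$$n^{-1}\sum_t|X_t|h_t^2=O_p(\delta_n^2),\qquad h_t^2=\sum_j\int\big(\sqrt{dG_{j,t}}-\sqrt{dF_j}\big)^2.$$
Moreover, for all $i,j$, the derivative $\partial_i\partial_jC$ exists and is continuous on $\{0<u_i,u_j<1\}$, with
$$|\partial_i\partial_jC(u)|\le K_C\{u_i(1-u_i)u_j(1-u_j)\}^{-1/2}.\tag{1}$$

Assumptions 4–6 of MOW imply (P), with $q_t$ at most a multiple of their $\ddot a_t/n$. Bound (1) holds for the bivariate Gaussian, Student, Clayton and Gumbel copulas (Omelka et al., 2009). Case (R) imposes no location-scale structure and no restriction on the complexity of the forecasting algorithm.

The mixture argument of Yang and Barron (1999) yields filters with the required accuracy. Let $Z_t$ be bounded. For each margin, take $N_n$ candidate sequences of positive predictable densities. Suppose that one of them has Kullback–Leibler divergence at most $\epsilon_n^2$ from the truth at every date. Let $e_{j,t}$ be the Bayesian predictive cdf under the uniform prior, evaluated at $Y_{j,t}$, and let $F_j$ be uniform.

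The product of the predictive densities is at least $1/N_n$ times the likelihood of each candidate. The expected cumulative divergence is therefore at most $n\epsilon_n^2+\log N_n$. Divergence dominates squared Hellinger distance, so we may take $\delta_n^2=\epsilon_n^2+n^{-1}\log N_n$.

For instance, consider Gaussian margins whose mean and log-volatility are functions of $p$ bounded predictable covariates and lie in a known $\gamma$-Hölder ball. A supremum-norm net has $\log N_n=O(\epsilon_n^{-p/\gamma})$, which gives $\delta_n=n^{-\gamma/(2\gamma+p)}$. This is $o(n^{-1/4})$ when $\gamma>p/2$, whatever the serial dependence of the covariates.

### 4.2 Asymptotics of the weighted rank process

Throughout, $r_n$ denotes any term that is
$$o_p(1+\sqrt n\,b_n)+O_p(\sqrt n\,\delta_n^2)$$
uniformly in its arguments $u$, $x$ and $s$.

Call an adapted sequence $\xi_t\in\mathbb R^J$ *regular* if $\mathbb P_{t-1}(y<\xi_{j,t}\le y')\le4(y'-y)$ for all $j$ and $0\le y<y'\le1$. For $u\in[0,1]^J$ put
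$$\mathbb M_n^{w,\xi}(u,s)=n^{-1/2}\sum_{t\le m}w_t\big(\mathbf 1\{\xi_t\le u\}-\mathbb P_{t-1}(\xi_t\le u)\big),\qquad\mathbb M_n^w=\mathbb M_n^{w,U}.$$

**Lemma 1.** *Under Assumption 1(1), for every weight $w$ and regular $\xi$, $\|\mathbb M_n^{w,\xi}\|=O_p(1)$ and $\mathbb M_n^{w,\xi}$ is stochastically equicontinuous in $(u,s)$. If such a process, or a difference of two, has predictable variation $o_p(1)$ at each fixed $u$, then it is uniformly $o_p(1)$.*

The next lemma separates the filtering error from the sampling error. For $x\in[-\infty,\infty]^J$, write $v=F(x)=(F_j(x_j))_j$ and $G_t(x)=(G_{j,t}(x_j))_j$. Put
$$R(v,g)=C(g)-C(v)-\sum_j\dot C_j(v)(g_j-v_j).$$

**Lemma 2.** *Under Assumptions 1(1), 2 and 3, for every weight $w$:*

(1) $n^{-1}\sum_t|X_t|^2\|G_t-F\|=o_p(1)$.

(2) $n^{-1/2}\sum_{t\le m}w_t\big[\mathbf 1\{e_t\le x\}-\mathbf 1\{U_t\le v\}-C(G_t(x))+C(v)\big]=r_n$.

(3) $n^{-1/2}\sum_t|X_t||R(v,G_t(x))|=r_n$. *If $w\ge0$ and $\bar G_m=\sum_{t\le m}w_tG_t/W_m$, then also $n^{-1/2}W_m|R(v,\bar G_m(x))|=r_n$.*

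Weighted ranks invert $\bar G_m$, the same average of the marginal distortions that enters the weighted sum. The first-order filtering error therefore cancels. To state this, let
$$\phi_u(y)=\mathbf 1\{y\le u\}-C(u)-\sum_j\dot C_j(u)(\mathbf 1\{y_j\le u_j\}-u_j),\qquad\Gamma(u,v)=\int\phi_u\phi_v\,dC.$$

**Lemma 3.** *Under Assumptions 1(1), 2 and 3, for every weight $w\ge0$,*
$$n^{-1/2}\sum_{t\le m}w_t\big(\mathbf 1\{\hat U^w_{t,s}\le u\}-C(u)\big)=n^{-1/2}\sum_{t\le m}w_t\phi_u(U_t)+r_n.$$

### 4.3 Asymptotics of the test statistics

Put $\bar\phi_u=n^{-1}\sum_t\phi_u(U_t)$ and $\bar C_n=n^{-1}\sum_tC_t$. The signal is
$$\mathbb A_n(u,s)=n^{-1/2}\sum_{t\le m}Z_t\big(C_t(u)-\bar C_n(u)\big),$$
which vanishes under $H_0$.

**Proposition 1.** *Suppose Assumptions 1(1), 2 and 3 hold.*

(1) *Uniformly on $[0,1]^J\times[0,1]$,*
$$\mathbb D_n(u,s)=n^{-1/2}\sum_{t\le m}Z_t\big(\phi_u(U_t)-\bar\phi_u\big)+o_p(1+\sqrt n\,b_n)+O_p(\sqrt n\,\delta_n^2),$$
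*and the leading term equals $\mathbb A_n(u,s)+O_p(1)$.*

(2) *Suppose also that Assumption 1(2) holds, $b_n=O(n^{-1/2})$ and $\delta_n=o(n^{-1/4})$. Then, in $\ell^\infty([0,1]^J\times[0,1];\mathbb R^k)$,*
$$\mathbb D_n-\mathbb A_n\Rightarrow\mathbb D,\qquad \mathbb D(u,s)=\mathbb W_Z(u,s)-\mu_Z(s)\mathbb W_1(u,1).$$
*Here $(\mathbb W_1,\mathbb W_Z^\top)^\top$ is a continuous centred Gaussian process with covariance $\Sigma(s\wedge s')\Gamma(u,u')$, and $(s,\mu_Z(s)^\top)^\top$ is the first column of $\Sigma(s)$. In particular, $T_n\Rightarrow T(\mathbb D)$ under $H_0$.*

The limit involves neither the filter nor a long-run variance. In case (P), $\Lambda_n$ need not converge in distribution. The same lemmas also settle the behaviour of the original score.

**Proposition 2.** *Let $J=2$, and let $H_0$ and Assumption 2(1) hold. Let $\mathcal U\subset(0,1)^2$ be compact, with $\alpha_0(u)\in\operatorname{int}\mathcal A$ on $\mathcal U$.*

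(1) *Suppose (P) holds and $(Z_t,\dot a_t)$ is stationary, ergodic and square integrable. Put $\mu_Z=\mathsf EZ_1$ and define $\chi_j$ by $\chi_j(F_j(x))=f_j(x)(1,x)$. Uniformly on $\mathcal U\times[0,1]$,*
$$\mathbb S_n(u,s)=\tau\kappa\Big[n^{-1/2}\sum_{t\le m}\big\{(Z_t-\mu_Z)\psi_u(U_t)+\mu_Z(\phi_u(U_t)-\bar\phi_u)\big\}+s\,\Xi(u)\Lambda_n\Big]+o_p(1),\tag{2}$$
*where $\Xi(u)=\sum_j(\dot C_j(u)-\pi_j)\mathsf E[(Z_1-\mu_Z)\chi_j(u_j)\dot a_{j,1}]$. The normalized sum converges weakly to a continuous centred Gaussian process. If it does so jointly with $\Lambda_n$, as it does under the assumptions of MOW, then $\mathbb S_n$ and both detectors converge weakly.*

(2) *Let $e_t=Y_t$ be IID. Let the $Z_t$ be scalar, IID, symmetric and independent of $(Y_t)$, with infinite variance. Then $\mathbb S_n(u,1)$ is not tight for any $u\in\mathcal U$.*

(3) *For any $\delta_n$ with $n^{-1/2}\ll\delta_n\ll n^{-1/4}$, there are a null model satisfying Assumptions 1, 2 and 3(R) and a point $u$ such that $|\mathbb S_n(u,1)|\to_p\infty$.*

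Two comments are in order. First, the display for $\mathbb G_0$ in Lemma 2 of MOW applies the marginal correction also to their process $\mathbb B_Z$. The derivative computed in their appendix does not, and (2) agrees with the appendix.

Second, robustness has a cost. Since $\psi_u$ is uncorrelated with both marginal indicators, under $H_0$
$$\Gamma(u,u)=\operatorname{var}\psi_u(U_t)+\operatorname{var}\sum_j(\pi_j-\dot C_j(u))\mathbf 1\{U_{j,t}\le u_j\}.$$
With known margins, the original score is thus at least as precise at a given $u$. Its advantage comes from the same coefficients $\pi_j-\dot C_j$ that expose it to filtering error.

### 4.4 Bootstrap validity and power

**Proposition 3.** *Suppose Assumptions 1–3 hold, $\Sigma(1)$ is positive definite, and $\Gamma(u,u)>0$ for some $u\in\mathcal U$.*

(1) *Let $b_n=O(n^{-1/2})$ and $\delta_n=o(n^{-1/4})$. Then $\mathbb D_n^*\Rightarrow\mathbb D$ conditionally on the data, in probability. The cdf $F_T$ of $T(\mathbb D)$ is continuous. If $\|\mathbb A_n-\mathbb A\|=o_p(1)$ for a nonrandom $\mathbb A$, then*
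$$\mathsf p_n\Rightarrow1-F_T\big(T(\mathbb D+\mathbb A)\big).$$
*In particular, $\mathsf p_n$ is asymptotically uniform under $H_0$.*

(2) *Let $b_n\gg n^{-1/2}+\delta_n^2$. Suppose $\mathbb A_n/(\sqrt n\,b_n)$ converges uniformly in probability to a nonrandom continuous function that is not identically zero on $\mathcal U\times[0,1]$. Then $\mathsf p_n\to_p0$.*

### 4.5 Optimality

Let $J=2$, $Y_0\sim N(0,I_2)$ and $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$. Take the down-market state $Z_t=\mathbf 1\{Y_{2,t-1}<0\}$. The supplied filter is $e_t=Y_t$, with $F_j=\Phi$. Fix $\varrho\in(-1,1)$, and let $\Omega_\varrho$ be the correlation matrix with off-diagonal entry $\varrho$.

Let $\mathcal P(\delta)$ consist of the laws of all Markov chains
$$Y_{j,t}=\mu_j(Y_{t-1})+\sigma_j(Y_{t-1})\varepsilon_{j,t},\qquad\sigma_j>0,\quad\varepsilon_t\mid\mathcal F_{t-1}\sim N(0,\Omega_\varrho),$$
with $\mathsf Eh_t^2\le\delta^2$ for all $t$. All of them satisfy $H_0$. Under the alternative $Q_b$, $Y_t\mid\mathcal F_{t-1}\sim N(0,\Omega_{\varrho+bZ_t})$.

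A test is any measurable $\varphi(Y_0,\dots,Y_n)\in[0,1]$. In particular, it may refit the margins.

**Proposition 4.**

(1) *If $\delta\le1$ and $0<b\le(1-\varrho)\delta^2/4$, then for every $n$ and every test,*
$$\mathsf E_{Q_b}\varphi\le\sup_{P\in\mathcal P(\delta)}\mathsf E_P\varphi.$$

(2) *Let $\delta_n\to0$ and $0<b_n\to0$. If $b_n\ll n^{-1/2}+\delta_n^2$, the power of any test against $Q_{b_n}$ exceeds its size over $\mathcal P(\delta_n)$ by at most $o(1)$.*

(3) *Let $\delta_n\to0$ and $n^{-1/2}+\delta_n^2\ll b_n\to0$, and let $\mathcal U$ meet $(0,1)^2$. Choose $t_n$ with $1+\sqrt n\delta_n^2\ll t_n\ll\sqrt nb_n$. Then the test $\mathbf 1\{T_n>t_n\}$ has size over $\mathcal P(\delta_n)$ tending to zero and power against $Q_{b_n}$ tending to one.*

Thus, once $\delta_n$ is of order $n^{-1/4}$, some root-$n$ alternatives are invisible to every valid test. At a single point $u$, the constant in the local power is optimal as well.

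**Proposition 5.** *Let $Z_t$ be scalar, bounded and nonrandom. Suppose it satisfies Assumption 1, with limiting sample variance $\sigma_Z^2$. Let $C$ satisfy Assumption 2(1) and the smoothness condition in (R). Fix $\theta>0$ and $u$ with $\sigma^2=\sigma_Z^2\Gamma(u,u)>0$.*

*Consider all sequences of models that satisfy Assumptions 2 and 3(R) with $b_n=\delta_n=n^{-1/2}$ and $\mathbb A_n(u,1)\to_p\theta$. The level-$\alpha$ one-sided bootstrap test based on $\mathbb D_n(u,1)$ has limiting power*
$$\Phi\big(\theta/\sigma-\Phi^{-1}(1-\alpha)\big)$$
*against each of them. Against one of them, no test of asymptotic level $\alpha$ has larger limiting power.*

## 5 Concluding remarks

The null theory for dependence predictability needs neither mixing nor more than two moments of the state. Weighting the ranks by the state removes the first-order effect of marginal filtering. For smooth copulas and recursive filters, the remaining second-order effect is the smallest attainable from a bound on filter accuracy alone.

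Several questions remain open. Nonparametric filters fitted on the full sample and control variables in the null copula are not covered. Proposition 1(1) applies to a unit-root state divided by $\sqrt n$, but we do not claim bootstrap validity in that case. We have not studied finite-sample performance by simulation.

# Appendices

## A Proof of Lemma 1

Assumption 1(1) gives $n^{-1}\sum_t|X_t|^2=O_p(1)$ and $\max_t|X_t|=o_p(\sqrt n)$. Splitting at a slowly growing $L_n$ also gives, for any uniformly bounded random $y_t\ge0$,
$$n^{-1}\sum_ty_t=o_p(1)\quad\Longrightarrow\quad n^{-1}\sum_t|X_t|^2y_t=o_p(1).\tag{A.1}$$

By Freedman (1975), a martingale $M$ starting at zero, with increments bounded by $b$ and predictable variation at most $\sigma^2$, satisfies
$$\mathbb P\big(\max_t|M_t|\ge y\big)\le2\exp\{-y^2/(2\sigma^2+2by)\}.$$
For $N$ such martingales, a union bound and integration give
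$$\mathsf E\max_{i\le N}\max_t|M_{i,t}|\lesssim\sigma\sqrt{\log2N}+b\log2N.\tag{A.2}$$

Put $c_t=w_t/\sqrt n$. Replace $c_t$ by the predictable variable $c_t\mathbf 1\{|c_t|\le\epsilon_n,\ \sum_{r\le t}c_r^2\le K\}$. For large $K$ and slowly vanishing $\epsilon_n$, this changes the process with arbitrarily small limiting probability. We may therefore assume $|c_t|\le\epsilon_n$ and $\sum_tc_t^2\le K$. Constants below depend only on $K$ and $J$.

*Step 1: oscillation in $u$.* Fix an integer $q\ge1$ and take $n$ so large that $\epsilon_n\le2^{-q}$. For $c_t\ne0$, define the predictable level $l_t\ge q$ by $2^{-l_t-1}<|c_t|\le2^{-l_t}$. Let $[u]_l$ be $u$ rounded down to the grid of mesh $4^{-l}$. With $\mathsf I_t(u)=\mathbf 1\{\xi_t\le u\}$,
$$\mathsf I_t(u)-\mathsf I_t([u]_q)=\sum_{l=q+1}^{l_t}\big(\mathsf I_t([u]_l)-\mathsf I_t([u]_{l-1})\big)+\big(\mathsf I_t(u)-\mathsf I_t([u]_{l_t})\big).$$
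Multiply by $c_t$, centre conditionally and sum over $t\le m$.

The links at level $l$ form at most $(4^l+1)^J$ martingales. Only dates with $l_t\ge l$ contribute, so the increments are bounded by $2^{-l}$. By regularity, the variations are $\lesssim4^{-l}$. By (A.2), the expected maximum is $\lesssim l2^{-l}$.

For the last term, consider the dates with $l_t=l$. The term lies between $0$ and
$$\Delta_t=\mathsf I_t\big(([u]_l+4^{-l})\wedge1\big)-\mathsf I_t([u]_l),$$
where the shift and the minimum apply to each coordinate. Put $\bar\Delta_t=\mathsf E[\Delta_t\mid\mathcal F_{t-1}]\le4J4^{-l}$. For every $m$, the centred sum is bounded in absolute value by
$$\sum_{t:\,l_t=l}|c_t|(\Delta_t-\bar\Delta_t)+2\sum_{t:\,l_t=l}|c_t|\bar\Delta_t.$$
The first sum is handled by (A.2) as before. The second is $\lesssim2^{-l}$, because $|c_t|\le2^{l+1}c_t^2$. Hence
$$\mathsf E\sup_{u,s}\big|\mathbb M_n^{w,\xi}(u,s)-\mathbb M_n^{w,\xi}([u]_q,s)\big|\lesssim\sum_{l\ge q}l2^{-l}.$$
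Together with (A.2) on the finite grid, this also proves boundedness.

*Step 2: oscillation in $s$.* Fix a grid point and $\eta>0$. Group the dates into blocks according to the interval $((i-1)\eta,i\eta]$ that contains $\sum_{r\le t}c_r^2$. Block membership is predictable. There are at most $K/\eta+1$ blocks, each with variation at most $\eta+\epsilon_n^2$.

By (A.2), the largest oscillation within a block has expectation $O(\sqrt{\eta\log(1/\eta)})+o(1)$. By (A.1), with probability tending to one, every window of a given length $o(n)$ meets at most two blocks. With Step 1, this proves equicontinuity.

Finally, if the predictable variation at a fixed $u$ is $o_p(1)$, Lenglart's inequality makes the supremum over $s$ equal to $o_p(1)$. Equicontinuity makes this uniform in $u$. ∎

## B Proof of Lemma 2

We use two consequences of Assumption 2(1). Changing one coordinate at a time gives
$$C(g)-C(v)=\sum_j\dot C_j(y^j)(g_j-v_j),\qquad0\le\dot C_j\le1,\tag{B.1}$$
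with points $y^j$ in the rectangle spanned by $g$ and $v$.

Next, let random functions $\ell_n$ on $[0,1]$ be uniformly bounded in probability, stochastically equicontinuous, and zero at $0$ and $1$. Then, for $\eta_n=o_p(1)$,
$$\sup_{|y-u|\le\eta_n}|\dot C_j(y)-\dot C_j(u)|\,|\ell_n(u_j)|=o_p(1).\tag{B.2}$$
Indeed, the second factor is small when $u_j$ is near $0$ or $1$. Elsewhere the first factor is small by uniform continuity.

A continuous cdf is flat at no more than countably many levels, and $U_{j,t}$ almost surely avoids them. So in both cases of Assumption 3, almost surely $\mathbf 1\{e_t\le x\}=\mathbf 1\{U_t\le G_t(x)\}$ for all $x$.

By linearity we may take $w\ge0$. In each case we prove parts (1) and (3), together with
$$n^{-1/2}\sum_{t\le m}w_t\big[\mathbf 1\{e_t\le x\}-C_t(G_t(x))\big]=\mathbb M_n^w(v,s)+r_n.\tag{B.3}$$

### B.1 Case (R)

Since $\|G_t-F\|\le h_t$ and $n^{-1}\sum_th_t^2=o_p(1)$, part (1) follows from (A.1).

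Let $B_{j,t}=\{dG_{j,t}\le4\,dF_j\}$, using jointly measurable densities with respect to $G_{j,t}+F_j$, and put $B_t=\prod_jB_{j,t}$. Outside $B_{j,t}$ we have $dG_{j,t}\le4(\sqrt{dG_{j,t}}-\sqrt{dF_j})^2$. Therefore $\mathbb P_{t-1}(e_t\notin B_t)\le4h_t^2$.

Set $\xi_t=F(e_t)$ if $e_t\in B_t$, and $\xi_t=(2,\dots,2)$ otherwise. This sequence is regular, and $\xi_{j,t}$ almost surely avoids $0$ and the flat levels of $F_j$. Hence, for all $x$,
$$0\le\mathbf 1\{e_t\le x\}-\mathbf 1\{\xi_t\le v\}\le\mathbf 1\{e_t\notin B_t\}.$$
The left side of (B.3) thus differs from $\mathbb M_n^{w,\xi}(v,s)$ by at most
$$n^{-1/2}\sum_t|X_t|\big(\mathbf 1\{e_t\notin B_t\}+4h_t^2\big)=O_p(\sqrt n\delta_n^2),$$
by Lenglart's inequality. At fixed $v$, the predictable variation of $\mathbb M_n^{w,\xi}-\mathbb M_n^w$ is at most $n^{-1}\sum_t|X_t|^2(4h_t^2+Jh_t)=o_p(1)$. Lemma 1 gives (B.3).

For part (3), let $\mathsf d^2(y,y')=(\sqrt y-\sqrt{y'})^2+(\sqrt{1-y}-\sqrt{1-y'})^2$. We claim that
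$$|R(v,g)|\le10(1+JK_C)\sum_j\mathsf d^2(v_j,g_j)\qquad\text{for all }v,g\in[0,1]^J.\tag{B.4}$$
Put $z_j=\min(v_j,1-v_j)$ and $\Delta_j=|g_j-v_j|$. Then $\mathsf d^2(v_j,g_j)\ge\Delta_j^2/(4z_j+2\Delta_j)$.

If $\Delta_j\ge z_j/2$, this lower bound is at least $\Delta_j/10$. Resetting $g_j$ to $v_j$ changes $R$ by at most $\Delta_j$. Reset all such coordinates.

For the remaining coordinates, $\mathsf d^2(v_j,g_j)\ge\Delta_j^2/(5z_j)$, and $y_j(1-y_j)\ge z_j/4$ along the segment from $v$ to the modified $g$. Taylor's formula and (1) bound the modified remainder by $2JK_C\sum\Delta_j^2/z_j$, summed over these coordinates. This proves (B.4).

Coarsening a distribution to two cells does not increase Hellinger distance. So $\sum_j\mathsf d^2(v_j,G_{j,t}(x_j))\le h_t^2$, which gives the first claim in (3). The second follows because the bound in (B.4) is convex in $g$.

### B.2 Case (P)

It suffices to work on $\{|\Lambda_n|\le K\}$. The map $x\mapsto f_j(x)(1,x)$ is continuous on $[-\infty,\infty]$. It vanishes at $\pm\infty$ and wherever $F_j$ is flat. It therefore equals $\chi_j\circ F_j$ for a continuous $\chi_j$ with $\chi_j(0)=\chi_j(1)=0$.

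Define
$$\varpi(y)=\max_j\sup_{0<|a|\le y}\sup_x\frac{|F_j(x+(1,x)a)-F_j(x)-f_j(x)(1,x)a|}{|a|}.$$
By the mean value theorem, the ratio is at most $(1+|x|)|f_j(x')-f_j(x)|$ for some $x'$ with $|x'-x|\le|a|(1+|x|)$. Uniform continuity on compact sets and the tail condition give $\varpi(0+)=0$.

Put $y_t=K|\dot a_t|/\sqrt n+q_t$ and $\zeta_t=y_t\varpi(y_t)+\max_j\|\chi_j\|q_t$. Then $\zeta_t$ is predictable, $\max_t\zeta_t=o_p(1)$, and
$$\big|G_{j,t}(x_j)-v_j-n^{-1/2}\chi_j(v_j)\dot a_{j,t}\Lambda_n\big|\le\zeta_t,\qquad n^{-1/2}\sum_t|X_t|\zeta_t=o_p(1).\tag{B.5}$$
In particular $\eta_n=\max_t\|G_t-F\|=o_p(1)$, which gives part (1).

Write $\chi_j(v_j)\dot a_{j,t}\Lambda_n=\langle\Theta_j,\dot a_{j,t}\rangle$ with $\Theta_j=\chi_j(v_j)^\top\Lambda_n^\top$. The tuple $(\Theta_j)_j$ lies in a fixed bounded set. Take a finite $\eta$-net of that set. For each net point $\Theta'$, define the predictable shifts
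$$\gamma^\pm_{j,t}=n^{-1/2}\big(\langle\Theta_j',\dot a_{j,t}\rangle\pm\eta|\dot a_t|\big)\pm\zeta_t.$$
The sequences $U_t-\gamma_t^\pm$ are regular, and $\max_t|\gamma_t^\pm|=o_p(1)$. Lemma 1 gives $\|\mathbb M_n^{w,U-\gamma^\pm}-\mathbb M_n^w\|=o_p(1)$, simultaneously over the net.

For the net point nearest to $\Theta$, we have $v+\gamma_t^-\le G_t(x)\le v+\gamma_t^+$ for all $t$. Use monotonicity and the Lipschitz property of $C_t$, viewed as a cdf on $\mathbb R^J$. The error in (B.3) is then at most
$$o_p(1)+2Jn^{-1/2}\sum_t|X_t|\big(\eta|\dot a_t|/\sqrt n+\zeta_t\big)=o_p(1)+\eta\,O_p(1).$$
Letting $\eta\downarrow0$ proves (B.3).

For $|g-v|\le\eta_n$, (B.1) gives
$$|R(v,g)|\le\sum_j\rho_j(v)|g_j-v_j|,\qquad\rho_j(v)=\sup_{|y-v|\le\eta_n}|\dot C_j(y)-\dot C_j(v)|\le1.$$
This bound is convex in $g$. By (B.5), both quantities in part (3) are at most $O_p(1)\sum_j\rho_j(v)|\chi_j(v_j)|+o_p(1)$. This is uniformly $o_p(1)$ by (B.2).

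### B.3 Proof of Lemma 2 (2)

Equation (B.3) is part (2) with $C_t$ in place of $C$. The difference between the two is at most
$$\sqrt n\,b_n\cdot n^{-1}\sum_t|X_t|\sup_x|D_t(G_t(x))-D_t(F(x))|.$$
By part (1), there are constants $\eta_n'\to0$ such that $\|G_t-F\|>\eta_n'$ for only a fraction $o_p(1)$ of the dates. On those dates use (A.1) and the bound on $\|D_t\|$. On the others use the equicontinuity in Assumption 2(2). The display is therefore $o_p(\sqrt nb_n)$. ∎

## C Proof of Lemma 3

Both sides vanish if $W_m=0$. Otherwise let $\hat x_j$ be the largest $e_{j,t}$, $t\le m$, whose weighted rank is at most $u_j$. Set $\hat x_j=-\infty$ if there is none. For $t\le m$, we have $\hat U^w_{j,t,s}\le u_j$ exactly when $e_{j,t}\le\hat x_j$. Put
$$N=W_m/\sqrt n,\qquad v=F(\hat x),\qquad g=\bar G_m(\hat x).$$

Lemma 2(2), with all other coordinates at $+\infty$, gives
$$n^{-1/2}\sum_{t\le m}w_t\mathbf 1\{e_{j,t}\le x_j\}=\mathbb M_n^w(F(x)^{(j)},s)+N\bar G_{j,m}(x_j)+r_n.\tag{C.1}$$
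The $U_{j,t}$ are almost surely distinct, and $F_j$ and $\bar G_{j,m}$ are continuous. So the leading terms on the right have jumps in $x_j$ of at most $\max_tw_t/\sqrt n=o_p(1)$. The largest jump on the left is therefore $r_n$, even if residuals are tied.

At $\hat x_j$, the left side of (C.1) is within one jump of $Nu_j$. Hence
$$N(g_j-u_j)=-\mathbb M_n^w(v^{(j)},s)+r_n.\tag{C.2}$$

Define
$$\mathbb L_n(v,s)=n^{-1/2}\sum_{t\le m}w_t\big(\mathbf 1\{U_t\le v\}-C(v)\big)=\mathbb M_n^w(v,s)+\sqrt nb_n\cdot n^{-1}\sum_{t\le m}w_tD_t(v).$$
Lemma 2(3) gives $n^{-1/2}\sum_{t\le m}w_tC(G_t(\hat x))=NC(g)+r_n$, because the linear terms of the two sides agree. By Lemma 2(2), (B.1) and (C.2), the left side of Lemma 3 equals
$$\mathbb L_n(v,s)+N\big(C(g)-C(u)\big)+r_n=\mathbb L_n(v,s)-\sum_j\dot C_j(y^j)\,\mathbb M_n^w(v^{(j)},s)+r_n,\tag{C.3}$$
where the $y^j$ lie in the rectangle spanned by $g$ and $u$. The right side of Lemma 3 is the same expression with $v=y^j=u$. It remains to justify this substitution.

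By (C.2), Lemma 1 and Lemma 2(1), and since $b_n\le1$ and $\delta_n\to0$,
$$\sup_{u,s}\frac{W_m}n\big(|g-u|+|g-v|\big)=o_p(1).$$
Choose $\epsilon_n\to0$ such that this supremum is at most $\epsilon_n^2$ with probability tending to one.

If $W_m\ge\epsilon_nn$, then $v$ and the $y^j$ lie within $\epsilon_n$ of $u$. The substitution costs $r_n$ by Lemma 1, Assumption 2(2) and (B.2). Here (B.2) applies uniformly in $s$, since $\mathbb M_n^w(u^{(j)},s)=0$ for $u_j\in\{0,1\}$.

If $W_m<\epsilon_nn$, the sums are unchanged when $w_t$ is replaced by the weight $w_t'=w_t\mathbf 1\{W_t<\epsilon_nn\}$. By (A.1) with $y_t=w_t'/|X_t|$, we have $n^{-1}\sum_tw_t'|X_t|=o_p(1)$. Lemma 1 gives $\|\mathbb M_n^{w'}\|=o_p(1)$, and the drift in $\mathbb L_n$ is $o_p(\sqrt nb_n)$. Thus (C.3) is $r_n$ both before and after the substitution. ∎

## D Proof of Proposition 1

Apply Lemma 3 to the weights $Z_i^+$, $Z_i^-$ and $1$. The last gives $\sqrt n(\hat C_n(u)-C(u))=\sqrt n\bar\phi_u+r_n$. Since $n^{-1}\sum_t|Z_t|=O_p(1)$, the expansion follows.

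Let $\mathbb M_n^X$ be the vector of the processes $\mathbb M_n^w$ whose weights are the entries of $X_t$. Put
$$\mathbb W_n(u,s)=\mathbb M_n^X(u,s)-\sum_j\dot C_j(u)\mathbb M_n^X(u^{(j)},s).$$
Because $\mathsf E[\phi_u(U_t)\mid\mathcal F_{t-1}]=C_t(u)-C(u)$, the leading term equals
$$\mathbb A_n(u,s)+\mathbb W_{n,Z}(u,s)-\Big(n^{-1}\sum_{t\le m}Z_t\Big)\mathbb W_{n,1}(u,1).$$
Lemma 1 completes part (1).

For part (2), note that $r_n=o_p(1)$ and $n^{-1}\sum_t\|C_t-C\|=o_p(1)$. By (A.1), the predictable covariations of $\mathbb M_n^X$ converge in probability to
$$\Sigma(s\wedge s')\big(C(u\wedge u')-C(u)C(u')\big).$$
Assumption 1(1) gives the conditional Lindeberg condition. The martingale central limit theorem and Lemma 1 show that $\mathbb M_n^X$ converges weakly to a continuous centred Gaussian process.

The process $\mathbb W_n$ is a bounded linear image of $\mathbb M_n^X$, so it converges too. Its limit has the stated covariance and is continuous by (B.2). Finally, $n^{-1}\sum_{t\le m}Z_t\to_p\mu_Z(s)$, uniformly in $s$ by the Cauchy–Schwarz inequality. The claim for $T_n$ follows from the continuity of $T$. ∎

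## E Proof of Proposition 2

### E.1 Proof of Proposition 2 (1)

Here $r_n=o_p(1)$. By (C.1), the marginal frequencies of the full-sample ranks are $u_j+o_p(n^{-1/2})$. The derivative of the average multinomial log-likelihood with respect to $c$ is therefore a positive multiple of $\hat C_n(u)-c+o_p(n^{-1/2})$, uniformly in $u$ and $c$.

Since $\hat C_n\to_pC$ uniformly and $\alpha_0(\mathcal U)$ is a compact subset of $\operatorname{int}\mathcal A$, it follows that $\hat c=\hat C_n+o_p(n^{-1/2})$ uniformly on $\mathcal U$. In particular $\hat\tau$, $\hat\kappa$ and $\hat\pi_j$ are uniformly consistent.

Take $\hat x$ and $v$ from Appendix C with $w=1$. Write $Z_t=\tilde Z_t+\bar Z_m$, where $\bar Z_m=m^{-1}\sum_{t\le m}Z_t$. By the ergodic theorem, $\bar Z_m\to\mu_Z$ and $\sup_m|\bar Z_m|<\infty$ almost surely. Put $\tilde{\mathbb M}_n=\mathbb M_n^Z-\bar Z_m\mathbb M_n^1$.

Apply Lemma 3 and (C.1) to the part of $\mathbb S_n$ containing $\bar Z_m$. Apply Lemma 2, with the weights $Z_i$ and $1$, to the part containing $\tilde Z_t$. Since $\sum_{t\le m}\tilde Z_t=0$, we obtain
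$$\begin{aligned}\frac{\mathbb S_n(u,s)}{\hat\tau\hat\kappa}={}&\tilde{\mathbb M}_n(v,s)-\sum_j\hat\pi_j\tilde{\mathbb M}_n(v^{(j)},s)+\bar Z_m\,n^{-1/2}\sum_{t\le m}(\phi_u(U_t)-\bar\phi_u)\\&+\sum_j(\dot C_j(v)-\hat\pi_j)\,n^{-1/2}\sum_{t\le m}\tilde Z_t\big(G_{j,t}(\hat x_j)-v_j\big)+o_p(1).\end{aligned}\tag{E.1}$$

Choose $\epsilon_n$ as in Appendix C, with $n\epsilon_n\to\infty$. For $m\ge\epsilon_nn$, we have $v=u+o_p(1)$ and $\bar Z_m=\mu_Z+o_p(1)$ uniformly. By Lemma 1, the first line of (E.1) is the normalized sum in (2), up to $o_p(1)$. By (B.5) and the ergodic theorem, the second line is $s\Xi(u)\Lambda_n+o_p(1)$.

For $m<\epsilon_nn$, all terms of (2) and (E.1) are uniformly $o_p(1)$. This follows from equicontinuity at $s=0$, from (B.5), and from $n^{-1}\sum_{t\le\epsilon_nn}|X_t||\dot a_t|=o_p(1)$. This proves (2).

Up to $o_p(1)$, the normalized sum is a bounded linear image of $\mathbb M_n^X$. Its weak convergence follows from Appendix D. ∎

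### E.2 Proof of Proposition 2 (2)

We have $\mathbb S_n(u,1)=n^{-1/2}\sum_tc_tZ_t$, where $c_t$ depends only on $(Y_r)_{r\le n}$ and equals $\pm\hat\tau/\hat p_l$ for some $l$. Thus $|c_t|\ge\hat\tau$, which is bounded away from zero because $\mathcal A$ is compact.

Given all $Y_t$ and $|Z_t|$, this is a Rademacher sum. Its variance is at least $\hat\tau^2n^{-1}\sum_tZ_t^2$, which diverges almost surely. By the Paley–Zygmund inequality, the square of a Rademacher sum exceeds half its variance with probability at least $1/12$. So $\mathbb S_n(u,1)$ is not tight. ∎

### E.3 Proof of Proposition 2 (3)

Let the $Y_t$ be IID with standard normal margins and copula $C(u)=u_1u_2\{1+(1-u_1)(1-u_2)\}$. Let the $Z_t$ be IID Bernoulli$(1/2)$, independent of $(Y_t)$. Set $e_{1,t}=Y_{1,t}-\delta_nZ_t$ and $e_{2,t}=Y_{2,t}$. Then $h_t\le\delta_n$, so $r_n=o_p(1)$ and (E.1) remains valid.

At $u=(1/4,1/2)$ we have $(p_1,\dots,p_4)=(11,5,21,27)/64$. Hence $\dot C_1(u)=5/8$, while $\pi_1=77/122$. For $s=1$, the first line of (E.1) is $O_p(1)$. The sum in the second line equals
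$$\Big(\frac58-\frac{77}{122}+o_p(1)\Big)\sqrt n\,\bar Z_n(1-\bar Z_n)\big(\Phi(\hat x_1+\delta_n)-\Phi(\hat x_1)\big).$$
Since $\hat x_1\to_p\Phi^{-1}(1/4)$, this has exact order $\sqrt n\delta_n\to\infty$. ∎

## F Proof of Proposition 3

### F.1 Proof of Proposition 3 (1)

Given the data, the $U_t^*$ are IID with uniform margins. Denote their copula by $C_n^*$. The distance $\|C_n^*-\hat C_n\|$ is at most $J/n$ times the largest multiplicity among the residuals of one coordinate. By the jump bound after (C.1), it is $o_p(n^{-1/2})$.

Lemmas 1 and 3, (B.2) and Assumption 2(2) now show that $\sqrt n(C_n^*-C)$ is bounded in probability and stochastically equicontinuous.

Consider the filtration generated by $\mathcal F_n$ and $U_1^*,\dots,U_t^*$. For this filtration, $Z_t$ is predictable and Assumption 2 holds with $b_n=n^{-1/2}$ and $D_t=\sqrt n(C_n^*-C)$. The signal is zero because $C_n^*$ does not depend on $t$. The filter is exact, with $G_{j,t}=F_j$ uniform, so the conclusions of Lemma 2 hold trivially.

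Appendices C and D use Assumption 3 only through those conclusions and the continuity of $F_j$ and $G_{j,t}$. Hence, under the joint law,
$$\mathbb D_n^*(u,s)=n^{-1/2}\sum_{t\le m}Z_t\big(\phi_u(U_t^*)-\bar\phi_u^*\big)+o_p(1),$$
and the leading term is stochastically equicontinuous. By Markov's inequality, both statements also hold conditionally on the data, in probability.

Given the data, the finite-dimensional projections of the leading term are centred sums of independent variables. By Assumption 1 and $\|C_n^*-C\|=o_p(1)$, their covariances converge in probability to those of $\mathbb D$, and the Lindeberg condition holds in probability. This proves conditional weak convergence.

The cdf of a continuous convex functional of a Gaussian element of a separable Banach space is continuous, except possibly at the lower end of its support (Davydov et al., 1998, Theorem 11.1). The functional $T$ is continuous, convex and nonnegative, with $T(0)=0$. Since $0$ belongs to the support of $\mathbb D$, the lower end is $0$.

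For some $u\in\mathcal U$, the vector $\mathbb D(u,1)$ is nondegenerate. By path continuity, $T(\mathbb D)>0$ almost surely, so $F_T$ is continuous. Pólya's theorem gives $\mathsf p_n=1-F_T(T_n)+o_p(1)$. Proposition 1(2) finishes the proof. ∎

### F.2 Proof of Proposition 3 (2)

Lemma 1 applies to the bootstrap sample whatever $C_n^*$ is. In the notation of Appendix C, for the bootstrap sample,
$$N|v_j-u_j|\le\|\mathbb M_n^w\|+\max_tw_t/\sqrt n.$$
Since $C_n^*$ is Lipschitz,
$$n^{-1/2}\sum_{t\le m}w_t\big(\mathbf 1\{U_t^*\le v\}-C_n^*(u)\big)=\mathbb M_n^w(v,s)+N\big(C_n^*(v)-C_n^*(u)\big)=O_p(1)$$
uniformly. Thus $T(\mathbb D_n^*)=O_p(1)$.

By Proposition 1(1), $\mathbb D_n/(\sqrt nb_n)$ has the same uniform limit as $\mathbb A_n/(\sqrt nb_n)$. At each $u$, the two detectors sum to at least $\sup_s|\mathbb D_n(u,s)|_\infty$. The limit is bounded away from zero, at some $s$, on a neighbourhood of a point of $\mathcal U$, and this neighbourhood has positive $\nu$-measure. For either choice of $\omega$, there is thus a $c_0>0$ with $\mathbb P(T_n\ge c_0\sqrt nb_n)\to1$. Hence $\mathsf p_n\to_p0$. ∎

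## G Proof of Proposition 4

### G.1 Proof of Proposition 4 (1)

Put $\gamma=b/(1-\varrho)\le\delta^2/4\le1/4$. Divide $[0,1)$ into $M$ equal cells. For $y\in\mathbb R^2$, let $\iota(y)$ be the index of the cell containing the fractional part of $y_1$, and let $z(y)=\mathbf 1\{y_2<0\}$. For $\zeta\in\mathbb R^M$, let $P_\zeta$ be the null model with
$$\mu_1(y)=\mu_2(y)=\sqrt\gamma\,z(y)\zeta_{\iota(y)},\qquad\sigma_1^2(y)=\sigma_2^2(y)=1-\gamma z(y).$$

A unimodal density $f$ satisfies $\sum_{i\in\mathbb Z}f(y+i)\le1+\|f\|$. Under $P_\zeta$ and under $Q_b$, each value of $\iota(Y_t)$ therefore has conditional probability at most $2/M$. The same bound holds for $\iota(Y_0)$.

Bounding squared Hellinger distance by Kullback–Leibler divergence gives
$$h_t^2\le\gamma\zeta_{\iota(Y_{t-1})}^2-\gamma-\log(1-\gamma)\le\gamma\zeta^2_{\iota(Y_{t-1})}+\gamma^2.$$
If $|\zeta|^2\le3M/2$, then $\mathsf Eh_t^2\le3\gamma+\gamma^2\le\delta^2$. Hence $P_\zeta\in\mathcal P(\delta)$.

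Now draw $\zeta\sim N(0,I_M)$. Let $B$ be the set of paths on which $\iota(Y_0),\dots,\iota(Y_{n-1})$ are distinct. On $B$, the transition densities involve distinct coordinates of $\zeta$, so they can be integrated separately. The $t$th factor becomes the centred normal density with covariance
$$\gamma Z_t\begin{pmatrix}1&1\\1&1\end{pmatrix}+(1-\gamma Z_t)\Omega_\varrho=\Omega_{\varrho+bZ_t}.$$
The mixture of the $P_\zeta$ thus agrees with $Q_b$ on $B$. Since $Q_b(B^c)\le n^2/M$,
$$\mathsf E_{Q_b}\varphi\le\sup_{P\in\mathcal P(\delta)}\mathsf E_P\varphi+\mathbb P(|\zeta|^2>3M/2)+n^2/M.$$
Let $M\to\infty$ with $n$ fixed. ∎

### G.2 Proof of Proposition 4 (2) and (3)

For (2), part (1) eventually applies along the indices with $\delta_n^2\ge n^{-1/2}$. Along the other indices, $nb_n^2\to0$. The Kullback–Leibler divergence between $Q_{b_n}$ and $Q_0\in\mathcal P(\delta_n)$ is $O(nb_n^2)$, so Pinsker's inequality gives the claim.

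For (3), apply Proposition 1(1) to an arbitrary sequence $P_n\in\mathcal P(\delta_n)$. The state is bounded and the Gaussian copula $C_\varrho$ satisfies (1). Hence $T_n=O_p(1+\sqrt n\delta_n^2)$, and the size tends to zero.

Under $Q_{b_n}$, the filter is exact and the $Z_t$ are IID Bernoulli$(1/2)$. Moreover, $C_t=C_\varrho+b_nZ_t(\partial_\varrho C_\varrho+o(1))$ uniformly. The function $\partial_\varrho C_\varrho(u)$ is the bivariate normal density at $(\Phi^{-1}(u_1),\Phi^{-1}(u_2))$. It is continuous on the closed square and positive inside it.

So Assumption 2 holds, and $\mathbb A_n(u,s)/(\sqrt nb_n)\to_p(s/4)\,\partial_\varrho C_\varrho(u)$ uniformly. As in Appendix F.2, $T_n\ge c_0\sqrt nb_n$ with probability tending to one. ∎

## H Proof of Proposition 5

The variance of $\mathbb D(u,1)$ is $\sigma^2$. The power formula thus follows from Proposition 1(2) and the conditional weak convergence proved in Appendix F.1.

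For the upper bound, take $e_t=Y_t\in[0,1]^J$ and uniform $F_j$. Under the null, let the $Y_t$ be IID with cdf $C$. Under the alternative, let them be independent, with density
$$1+\epsilon_t\phi_u,\qquad\epsilon_t=\frac{\theta(Z_t-\bar Z_n)}{\sigma^2\sqrt n},$$
with respect to $C$. Since $\phi_u$ is bounded and centred, these are densities for large $n$. The marginal densities are $1+O(n^{-1/2})$, so $\max_th_t=O(n^{-1/2})$.

The cdf of $Y_t$ is $C+\epsilon_tL$, where $L(v)=\int\phi_u(y)\mathbf 1\{y\le v\}\,dC(y)$. The function $L$ is Lipschitz, and $L(v^{(j)})=0$ for $v_j\in\{0,1\}$. The $j$th marginal quantile at $v_j$ is therefore $v_j-\epsilon_tL(v^{(j)})+O(n^{-1})$. By (B.1) and (B.2), uniformly in $v$ and $t$,
$$C_t(v)=C(v)+\epsilon_t\Big(L(v)-\sum_j\dot C_j(v)L(v^{(j)})\Big)+o(n^{-1/2})=C(v)+\epsilon_t\Gamma(u,v)+o(n^{-1/2}).$$
The function $\Gamma(u,\cdot)$ is continuous by (B.2). Hence Assumption 2 holds with $b_n=n^{-1/2}$, and $\mathbb A_n(u,1)\to\theta$. This alternative belongs to the stated class.

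Under the null, its log-likelihood ratio is
$$\sum_t\epsilon_t\phi_u(Y_t)-\frac{\theta^2}{2\sigma^2}+o_p(1)\ \Rightarrow\ N\Big(-\frac{\theta^2}{2\sigma^2},\frac{\theta^2}{\sigma^2}\Big).$$
By the Neyman–Pearson lemma and Le Cam's third lemma, any test of asymptotic level $\alpha$ has limiting power at most $\Phi(\theta/\sigma-\Phi^{-1}(1-\alpha))$ against it. ∎
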